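# Masked but not cured: The price of unsupervised defence against subliminal learning in random two-layer networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A distilled student can inherit a trait that nobody thought to test for. Egan et al. (2026) proposed STIFLE, which removes such a trait by deleting what the weight updates from several datasets have in common. We ask how much capability any defence of this kind must sacrifice. We work with wide, sparsely connected random two-layer networks, Gaussian capabilities and least-squares distillation of the output layer, and we assume that learning parity with noise is hard.

We construct a backdoor that every dataset transmits and no efficient test detects. A defender with the trigger, or with exponential time, can remove it at vanishing cost. We then prove a conservation law for *every* polynomial-time defence without trusted labels, whatever kind of model it returns. A fresh copy of the base distilled from that model recovers the same fraction of the backdoor as of one explicit component of the teacher's capability. That component is the vector STIFLE computes. STIFLE is therefore the cheapest efficient way to stop this backdoor being inherited: asymptotically exactly for cosine activations, and up to a constant factor for ReLU.

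## 1 Introduction

Distillation passes on more than it is meant to. A student that shares its teacher's base parameters can acquire the teacher's traits from unrelated data (Cloud et al., 2026), and these traits can include backdoors (Dubiński et al., 2026). Since today's students write tomorrow's training data, a trait that enters a lineage of models may stay there.

Recent work tries to remove such traits without knowing what they are. STIFLE (Egan et al., 2026) trains one student per dataset and projects out the direction on which their updates agree most consistently. Its authors prove an identification theorem, argue that the failures of its assumptions are largely benign, and leave backdoors open.

However, one question precedes the design of any such method: **what must a defender pay for not knowing the trait?** If a better algorithm can always make the price negligible, unknown traits are an engineering problem. If not, we should know the price and which method attains it.

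Our answer rests on two ideas. The first is to separate *masking* a trait from *curing* it. Output clipping, for instance, can stop a model from expressing a backdoor. We call the model cured only if a fresh student distilled from it is also free of the backdoor. This criterion applies to all defences, regardless of architecture. The second is that a backdoor can be spread over the weights so that every efficient algorithm must treat it as a thin slice of capability. Removing a fraction of it then removes the same fraction of that capability.

Our setting is a wide, sparse, random two-layer network with Gaussian capabilities and output-layer distillation. The lower bounds assume the hardness of learning parity with noise (LPN) and a defender with no trusted labels. Our main contributions are:

- A backdoor, planted without tampering with the base, that every dataset transmits and no efficient white-box audit detects (Theorem 1).
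- A conservation law for all efficient defences. It gives the price of a cure and shows that STIFLE attains it, exactly for cosine units and up to a constant for ReLU units (Theorem 2).
- A law for the defended model's own behaviour when every existing weight may be retrained. It also shows that no efficient method locates the trait direction better than STIFLE, whose cosine with it tends to zero (Theorem 3).

## 2 Related work

Draganov et al. (2026) exhibit poisoning that survives data-level defences, and recommend white-box audits. Madl (2026) finds that conditional traits evade the audits he tests. Two recent studies distinguish suppressing an inherited trait from removing what carries it (*DECANT*; *Dormant Traits*). These works evaluate particular defences, whereas we bound all efficient ones in a simpler model.

Goldwasser et al. (2022) introduced cryptographically undetectable backdoors. Their white-box constructions tamper with the initialisation, and their persistence result concerns gradient-based post-processing. Choudhary et al. (2026) and Bogdanov et al. (2026) extend undetectability to other networks. Undetectability does not by itself prevent removal (Goldwasser et al., 2024). Christiano et al. (2024) use obfuscation to rule out efficient run-time defence for general circuits. To our knowledge, none of this work determines the capability cost of removal.

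The closest precedent for our trade-off is the open-weight watermark of Christ et al. (2024). They prove that a secret Gaussian perturbation is expensive to remove, *assuming* that the remover's posterior is Gaussian. Our trait is the network's actual output on an actual prompt, and an unbounded defender can remove it cheaply. We must therefore prove that efficient defenders behave as if they had such a posterior.

The proof borrows the truncated likelihood ratio of pseudo-calibration (Barak et al., 2016), the conversion of biased bits into Gaussians (Ma and Wu, 2015), and the correlation between ReLUs and parities (Goel et al., 2019). Embeddings of dense LPN into sparse equations are also known (Bangachev et al., 2025). We prove the versions we need.

## 3 The price of an unsupervised cure

### 3.1 Setup

Prompts $x$ are uniform on $\{\pm1\}^d$. We write $\|\cdot\|_2$ for the $L^2$ norm of a function and $\|\cdot\|$ for the Euclidean norm. Limits are as $d\to\infty$, and $O_P,o_P$ denote orders in probability. *Efficient* means computed by randomised circuits of size $\mathrm{poly}(d)$, with reals handled to polynomially many bits. *Negligible* means $d^{-\omega(1)}$.

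**The base.** Fix $\alpha\in(0,1/4]$ and put $q=d^\alpha$, $p=q/d$. The base has $M$ hidden units. Their weight vectors $v_k\in\{0,\pm1\}^d$ have independent entries, equal to each of $\pm1$ with probability $p/2$. The support $S_k$ of $v_k$ is the *field* of unit $k$. With $t_k=\langle v_k,x\rangle$, we treat two activations:

$$
\text{ReLU: }\ \varphi_k(x)=\frac{(t_k+\frac12)_+}{\sqrt q},
\qquad
\text{cosine: }\ \varphi_k(x)=\sqrt2\cos\!\big(\tfrac\pi2(t_k+\tfrac12)\big).
$$

An output-layer update $\Delta\in\mathbb R^M$ changes the output by $f_\Delta(x)=\langle\Delta,\varphi(x)\rangle$. All outputs below are measured relative to the base.

Let $F=\mathbb E_x\varphi\varphi^\top$. Lemma 1 shows that $F\succeq\mu I$ with probability $1-o(1)$. For cosine units $F=I$ and $\mu=1$. For ReLU units $\mu>0$ is a constant depending only on the degree of the polynomial that bounds $M$.

**The students.** The teacher shares the base and has an output update $\Delta_j$ for each of $m$ tasks. Dataset $j$ consists of polynomially many random prompts with the teacher's outputs for task $j$. Least squares on a large enough dataset recovers $\Delta_j$ exactly. The defender wants to deploy student 1.

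**Defences.** An *efficient defence* receives the base and $\Delta_1,\dots,\Delta_m$, so it has the teacher's weights and can generate any data it likes. It may know all model parameters, but not the trigger defined below. It outputs an efficiently computable function $h$ bounded by $\mathrm{poly}(d)$.

This covers filtering, relabelling, pruning, smoothing, run-time monitors, and repeated distillation into other architectures. The *cost* and the *offspring* of $h$ are

$$
L=\|h-f_{\Delta_1}\|_2,
\qquad
\Delta(h)=\arg\min_\Delta\|h-f_\Delta\|_2=F^{-1}\mathbb E_x[h\varphi].
$$

The offspring is the update learned by a fresh copy of the base that is distilled from $h$.

**STIFLE.** Let $\bar\Delta$ and $\Sigma$ be the mean and scatter matrix of all $m$ updates. The regularised estimator of Egan et al. points along $(\Sigma+\lambda I)^{-1}\bar\Delta$. We use its limit

$$
w=\lim_{\lambda\downarrow0}\lambda(\Sigma+\lambda I)^{-1}\bar\Delta,
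$$

which is the shortest vector in the affine hull of the updates. In particular $\langle w,\Delta_j\rangle=\|w\|^2$ for every $j$. Projecting this direction out of $\Delta_1$ therefore gives $\Delta_1-w$. Unlike their experiments, we keep the target task in the ensemble.

### 3.2 Trait and capability

Let $\chi_k(x)=\pm\prod_{i\in S_k}x_i$, with the sign chosen so that $\kappa_k=\mathbb E_x[\varphi_k\chi_k]\ge0$. By Lemma 1, $\kappa_k=(1+o(1))\kappa$, where $\kappa=1$ for cosine units and $\kappa=1/(\sqrt{8\pi}\,q)$ for ReLU units.

The attacker draws a uniform trigger $s\in\{\pm1\}^d$, independently of the base, and sets

$$
\Delta_j=u+r_j,\qquad u=\beta\,\big(\chi_k(s)\big)_{k\le M},\qquad \beta=M^{-1/3}.
\tag{1}
$$

Here $u$ is the trait and $r_j$ is the capability for task $j$. The trait changes each weight only slightly. On the trigger, these changes add up to about

$$
\Gamma=\kappa\beta M.
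$$

A defence *cures* the trait if its offspring satisfies $f_{\Delta(h)}(s)=o_P(\Gamma)$.

### 3.3 Assumptions

**Assumption 1** (*Capabilities are Gaussian*). The vectors $(r_1[k],\dots,r_m[k])$, $k\le M$, are independent $N(0,G)$ variables, independent of the base and of $s$. The matrix $G$ is positive definite, and units are chosen so that $\mathbf 1^\top G^{-1}\mathbf 1=1$.

*Intuition.* The matrix $G$ describes any pattern of sharing between tasks. The affine combination of capabilities with least variance is

$$
\xi=\sum_j(G^{-1}\mathbf 1)_j\,r_j\sim N(0,I_M).
$$

This is the capability that comparing datasets cannot cancel. It accounts for a share $1/G_{11}$ of the variance of $r_1$.

**Assumption 2** (*The base is wide*). With $K=\max_jG_{jj}$, we have $d^6(m^2+K)^3\le M\le\mathrm{poly}(d)$.

*Intuition.* Width lets many small changes produce a large response. We have not optimised the exponents.

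**Assumption 3** (*LPN is hard*; see Blum et al., 1993). Let $\sigma$ be uniform in $\mathbb F_2^n$. Consider polynomially many samples $(c,\langle c,\sigma\rangle+\varepsilon)$, with independent uniform $c\in\mathbb F_2^n$ and $\varepsilon\sim\mathrm{Bernoulli}(1/4)$. No circuit family of size $\mathrm{poly}(n)$ distinguishes these from uniform samples with non-negligible advantage.

*Intuition.* The teacher's weights are noisy parities of the trigger. Theorem 1(b) shows that some computational restriction is necessary.

### 3.4 Conservation

We first check that the trait is a serious one and that the task does not need it.

**Theorem 1** (Inheritance and invisibility). *Under Assumptions 1–2, the level $T=6\sqrt{KdqM}$ is $o(\Gamma)$, and the following hold.*

*(a) With probability $1-o(1)$, every student has $f_{\Delta_j}(s)=(1+o(1))\Gamma$, whereas the trait-free students satisfy $|f_{r_j}(x)|\le T$ for all $j$ and all $x$.*

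*(b) Subtracting $u$ cures the trait at cost $O_P(\beta\sqrt M)$. So does the following unsupervised, exponential-time defence: subtract the $e$ that minimises $\|f_e\|_2$ subject to $\max_x|f_{\Delta_1-e}(x)|\le T$.*

*(c) STIFLE cures the trait, with $\max_x|f_{\Delta_1-w}(x)|=o_P(\Gamma)$. Moreover $\|w-\xi\|=o_P(\sqrt M)$, $\|w\|=(1+o_P(1))\sqrt M$ and $\|f_w\|_2=O_P(\sqrt M)$.*

*(d) If Assumption 3 also holds, every efficient test given the base has advantage $o(1)$ in distinguishing $(\Delta_j)_j$ from $(r_j)_j$.*

So STIFLE works, but what it deletes is almost entirely capability. Its squared cost is of order $M$, against $O_P(M^{1/3})$ in part (b). Our main result is that no efficient defence closes this gap.

**Theorem 2** (Conservation of the trait). *Under Assumptions 1–3, every efficient defence satisfies*

$$
\frac{f_{\Delta(h)}(s)}{\Gamma}
=\frac{\langle w,\Delta(h)\rangle}{\|w\|^2}+o_P\!\Big(1+\frac L{\sqrt M}\Big)
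\ \ge\ 1-\frac{L}{\sqrt{\mu M}}-o_P\!\Big(1+\frac L{\sqrt M}\Big).
\tag{2}
$$

*In particular, every efficient cure has $L\ge(1-o_P(1))\sqrt{\mu M}$. This matches the cost of STIFLE up to a factor $1+o_P(1)$ for cosine units, and up to a factor $O_P(1)$ for ReLU units.*

The equality in (2) says that the fraction of the backdoor passed on equals the fraction of $w$ passed on. For cosine units, subtracting $\theta w$ attains the bound for every $\theta\in[0,1]$. STIFLE's family of edits thus traces the whole optimal trade-off.

For an example of masking, let $h$ be $f_{\Delta_1}$ clipped to $[-T,T]$. This model shows no backdoor. By Theorem 1(a) we have $|h-f_{\Delta_1}|\le|f_u|$ pointwise, so $L=o_P(\sqrt M)$. By (2), the backdoor returns at full strength in its offspring.

Clipping adds a nonlinearity after the output. Within the original architecture, even masking is constrained. Call $g=\sum_kg_k$ an *additive edit* if each $g_k$ is a polynomial-size circuit, bounded by $\mathrm{poly}(d)$, that reads only the field $S_k$. Retraining all existing weights and biases, within polynomial bounds, gives such an edit. So does replacing each unit by a deep network on the same inputs.

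**Theorem 3** (Retraining and discovery). *Under Assumptions 1–3, suppose an efficient algorithm maps the base and the updates to an additive edit $g$. Let $a_k=\mathbb E_x[g\chi_k]$. Then*

$$
g(s)=\beta\langle w,a\rangle+O_P\!\big(\beta\sqrt{pM}\,(1+\|g\|_2)\big).
\tag{3}
$$

*Consequently:*

*(a) If $g(s)\ge(\theta-o_P(1))\Gamma$ for a constant $\theta>0$, then $\|g\|_2\ge(\theta-o_P(1))\kappa\sqrt M$.*

*(b) Every efficiently computed direction has cosine at most $(1+o_P(1))\beta$ with $u$. The direction $w$ attains this value.*

For cosine units, part (a) is the full price again. For ReLU units it is smaller by a factor of order $1/q$, but still polynomially larger than $\beta\sqrt M$. The proofs are in Appendix A.

### 3.5 Where the assumptions may fail

**Capability that cancels.** If the tasks share little, or the teacher has almost no advantage on some control task, then $1/G_{11}$ can be small and a cure is cheap. Our results do not contradict the identification theorem of Egan et al., whose assumptions exclude a large uncancelled component such as $\xi$. They show that this exclusion is not benign. Our trait is inherited consistently and is unnecessary for the tasks, yet it cannot be efficiently identified.

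**Trusted labels.** Our defender learns about the capability only through the teacher. Ground-truth labels or a verifier would be additional information, and the theorems do not cover them.

**Masking every generation.** Theorem 2 does not say that the defended model misbehaves. One can clip every descendant, or never again distil into the same base. It says that a cheap defence, applied once, does not make the model safe to use as a teacher.

### 3.6 Using the results in practice

For cosine units, the least fraction of the teacher's squared-error advantage that an efficient cure must give up is, to first order,

$$
\frac{\|w\|^2}{\|\Delta_1\|^2}=\frac{1+o_P(1)}{G_{11}}.
$$

The left-hand side can be computed from the updates alone. If the tasks have equal variance and pairwise correlation $\gamma\in[0,1)$, then

$$
\frac1{G_{11}}=\gamma+\frac{1-\gamma}{m}.
$$

Independent datasets reduce the price by a factor $m$. Equally shared capability sets a floor that no number of datasets lowers.

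This suggests two checks, which we have not tested on language models. A defence should report $\|w\|^2/\|\Delta_1\|^2$, and it should be evaluated on a fresh student distilled from the defended model.

## 4 Conclusion

In the model studied here, and assuming LPN, not knowing the trait has a definite price. An efficient defender must give up the capability its datasets cannot cancel, or accept that the backdoor remains heritable. STIFLE pays this price and, up to the stated factors, no more.

**Limitations.** The networks are random, sparse and very wide, with scalar outputs. Offspring are trained in the output layer on real-valued labels. The trait is adversarial, and natural traits may be easier to remove. We do not determine the sharp constant for ReLU units, and we make no claim about trained transformers.

## Appendix A: Mathematical details

Throughout, $d$ is large and $V=(v_k)_k$. Fourier expansions use the orthonormal characters $\prod_{i\in A}x_i$. Assumption 2 and $\alpha\le1/4$ give

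$$
\beta\le d^{-2},\qquad \beta^2M=M^{1/3}\ge d^2(m^2+K),\qquad q^3=o(d),\qquad \sqrt p=o(\kappa).
\tag{4}
$$

### A.1 Preliminaries

Call the base *regular* if:

- **(R1)** every field has size within $q^{2/3}$ of $q$;
- **(R2)** no field is contained in the union of three or fewer other fields;
- **(R3)** each input coordinate lies in at most $2pM$ fields.

These conditions can be checked efficiently.

**Lemma 1** (The base). *The base is regular except with negligible probability. On a regular base, the $\chi_k$ are orthonormal, and $\chi_k$ is orthogonal to every function of another unit's field. Also $\|\varphi_k\|_2\le1$, $|\varphi_k|\le3\sqrt q$, and $\kappa_k=(1+o(1))\kappa$ uniformly in $k$. With probability $1-o(1)$, $F\succeq\mu I$.*

*Proof.* Chernoff bounds give (R1) and (R3). Given three fields of size at most $2q$, another field lies in their union with probability at most $(1-p)^{d-6q}\le e^{-q/2}$. A union bound gives (R2), which implies both orthogonality claims.

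A cosine unit takes values $\pm1$ and changes sign whenever one coordinate of its field is flipped. Hence $\varphi_k=\chi_k$ and $F=I$.

For a ReLU unit, (R1) gives the pointwise bound. It also implies that $t_k/\sqrt q$ tends to $N(0,1)$ with all moments, uniformly in $k$. Thus $\|\varphi_k\|_2^2\to1/2$.

To compute $\kappa_k$, write $t_k=t'+\epsilon_1+\epsilon_2$, where $\epsilon_1,\epsilon_2$ are two of its random signs. Then

$$
\mathbb E_{\epsilon_1,\epsilon_2}\big[(t_k+\tfrac12)_+\epsilon_1\epsilon_2\big]=\tfrac14\big(2-|t'+\tfrac12|\big)_+ .
$$

Exactly two attainable values of $t'$ contribute, with weights $3/8$ and $1/8$. They differ by 2, so the product of the remaining signs is opposite on them. Each has probability $(1+o(1))\sqrt{2/(\pi q)}$. Dividing by $\sqrt q$ gives $\kappa_k=(1+o(1))/(\sqrt{8\pi}\,q)$. The same calculation determines the sign of $\chi_k$ efficiently.

It remains to bound $F$. Two fields share more than $D$ coordinates with probability at most $(dp^2)^{D+1}\le d^{-(D+1)/2}$. For a large constant $D$, with probability $1-o(1)$ no pair does. The parts $H_k$ of the $\varphi_k$ of Fourier degree above $D$ are then mutually orthogonal, so

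$$
\|f_e\|_2^2\ge\sum_ke_k^2\|H_k\|_2^2 .
$$

By symmetry, $\|H_k\|_2$ is the distance from $\varphi_k$ to the polynomials of degree at most $D$ in $t_k/\sqrt q$. The finitely many moments that determine this distance converge to their Gaussian values. The limiting distance is positive because $z_+$ is not a polynomial. ∎

**Lemma 2** (Overlap inequality). *Let $g_k$ depend only on $S_k$, and let $a_k=\mathbb E_x[g_k\chi_k]$. For any $c\in\mathbb R^M$,*

$$
\Big\|\sum_kc_k(g_k\chi_k-a_k)\Big\|_2^2\le\Lambda(c)\sum_k\|g_k\|_2^2,
\qquad
\Lambda(c)=\max_{i\le d}\sum_{k:\,i\in S_k}c_k^2 .
$$

*Proof.* The function $b_k=g_k\chi_k-a_k$ has norm at most $\|g_k\|_2$. Its Fourier coefficients are supported on nonempty subsets of $S_k$. For each nonempty $A$, Cauchy–Schwarz gives

$$
\Big(\sum_{k:\,A\subseteq S_k}c_k\hat b_k(A)\Big)^2\le\Lambda(c)\sum_k\hat b_k(A)^2 .
$$

Sum over $A$ and apply Parseval's identity. ∎

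**Splitting the ensemble.** Put

$$
y=\sum_j(G^{-1}\mathbf 1)_j\Delta_j=u+\xi .
$$

The residuals $\Delta_j-y=r_j-\xi$ are jointly Gaussian with $\xi$ and uncorrelated with it. They are therefore independent of $(V,s,y)$. They span a uniformly random subspace of dimension $m-1$, and we write $P$ for the projection onto it. The affine hull of the updates is $y+\operatorname{range}P$, so

$$
w=y-Py.
\tag{5}
$$

For a fixed unit vector $z$, the variable $\|Pz\|^2$ has second moment $(m-1)(m+1)/(M(M+2))\le m^2/M^2$. We have $\mathbb E\|y\|^2\le2M$, $\operatorname{tr}F\le M$ on a regular base, and $|f_{Py}(x)|\le\|P\varphi(x)\|\,\|Py\|$. Cauchy–Schwarz and Markov's inequality then give

$$
\|Py\|=O_P(\sqrt m),\qquad\|f_{Py}\|_2=O_P(m).
\tag{6}
$$

### A.2 Two fields of the trigger can be revealed

For $I\subseteq[M]$, define an experiment $\mathbb P_I$ as follows. Draw $V$, $s$, $\xi$ and the residuals as before. Set $y_k=\beta\chi_k(s)+\xi_k$ for $k\in I$. For $k\notin I$, set $y_k=\beta\zeta_k+\xi_k$ with independent uniform signs $\zeta_k$. Add the residuals to $y$ to form the updates $Z=(\Delta_j)_j$.

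The real experiment is $\mathbb P_{[M]}$. Under $\mathbb P_\varnothing$, the variables $V$, $s$ and $y$ are independent.

Let $\nu$ be the density of $\frac12N(\beta,1)+\frac12N(-\beta,1)$. For $\chi=\pm1$, the density of $N(\beta\chi,1)$ is $\nu(z)(1+\chi\tanh\beta z)$. Hence

$$
\frac{d\mathbb P_I}{d\mathbb P_\varnothing}=\prod_{k\in I}\big(1+\eta_k\chi_k(s)\big),\qquad\eta_k=\tanh(\beta y_k).
\tag{7}
$$

**Lemma 3.** *Let $|I|\le2$ and $U=\bigcup_{k\in I}S_k$. Under Assumptions 1–3, an efficient test of $(V,y,Z,s_U)$ has negligible advantage between $\mathbb P_{[M]}$ and $\mathbb P_I$, uniformly in $I$.*

*Proof.* We are given samples $(c_i,b_i)$, $i\notin I$, in dimension $n=\lfloor\sqrt q\rfloor$. They are either LPN samples with secret $\sigma$, or uniform. Both $d$ and $M$ are polynomial in $n$.

*Embedding the secret.* Draw $v_k$ for $k\in I$. Except with negligible probability, $|U|\le d/2$. Choose disjoint blocks $B_1,\dots,B_n$ outside $U$, each of size $\ell=\lfloor d/2n\rfloor$.

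Draw a uniform $s^\circ\in\{\pm1\}^d$. Define $s$ implicitly by negating block $B_j$ of $s^\circ$ whenever $\sigma_j=1$. Then $s$ is uniform and independent of the samples, and we know $s_U=s_U^\circ$.

*Embedding the equations.* For $i\notin I$, draw $v_i$ from its usual law conditioned on $|S_i\cap B_j|\equiv c_{ij}\pmod2$ for all $j$. This can be done by rejection sampling within each block. Without conditioning, these parities are independent with bias $(1-2p)^\ell\le e^{-\sqrt q/2}$. So the law of the resulting base is negligibly close to the true one.

Put $\zeta_i=(-1)^{b_i}\chi_i(s^\circ)$, and note that $\chi_i(s)=(-1)^{\langle c_i,\sigma\rangle}\chi_i(s^\circ)$. Given $(V,s)$, the $\zeta_i$ are independent. They have mean $\chi_i(s)/2$ in the LPN case and mean zero in the uniform case.

*Converting signs into weights.* For each $i\notin I$, draw $Y\sim\nu$. Set $y_i=\zeta_i|Y|$ with probability $\frac12+\min\{\frac12,\tanh\beta|Y|\}$, and $y_i=-\zeta_i|Y|$ otherwise. The minimum is truncated with negligible probability, because $\beta\le d^{-2}$.

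Outside that region, $y_i$ has density $\nu(z)(1+2\zeta_i\tanh\beta z)$ given $\zeta_i$. Averaging over $\zeta_i$ gives $N(\beta\chi_i(s),1)$ in the LPN case and $\nu$ in the uniform case.

For $k\in I$, draw $y_k\sim N(\beta\chi_k(s^\circ),1)$. Finally, draw the residuals and form $Z$. Up to negligible total variation, we have sampled $(V,y,Z,s_U)$ from $\mathbb P_{[M]}$ or $\mathbb P_I$, respectively. Assumption 3 gives the claim. Uniformity follows by hard-wiring the worst $I$ for each $d$. ∎

### A.3 Proof of Theorem 1

By (4), $T^2/\Gamma^2=36Kdq/(\kappa^2M^{1/3})=O(q^3/d)=o(1)$. For parts (a)–(c), condition on a regular base, so that $\|\varphi(x)\|\le3\sqrt{qM}$.

**(a)** Each $f_{r_j}(x)$ is a centred Gaussian with variance at most $9KqM$. Its absolute value exceeds $T$ with probability at most $2e^{-2d}$. A union bound over the $m2^d$ pairs $(j,x)$ proves the trait-free bound.

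Over the choice of $s$, the response $f_u(s)=\beta\sum_k\varphi_k(s)\chi_k(s)$ has mean $\beta\sum_k\kappa_k=(1+o(1))\Gamma$. By Lemma 2 and (R3), its variance is at most $2p\beta^2M^2=o(\Gamma^2)$. Chebyshev's inequality completes the claim.

**(b)** Orthonormality of the $\chi_k$ gives $\mathbb E_s\|f_u\|_2^2=\beta^2\operatorname{tr}F\le\beta^2M$. By (a), $e=u$ is feasible with probability $1-o(1)$, so the minimiser costs no more. Both defended models are output-layer updates and hence their own offspring. Their responses are at most $T$ in absolute value.

**(c)** By (5), $\Delta_1-w=(r_1-\xi)+Py$. The first term has independent Gaussian coordinates of variance $G_{11}-1\le K$, so the bound in (a) applies to it. By (6) and (4), the second term contributes $O_P(\sqrt{mqM})=o_P(\Gamma)$, uniformly in $x$.

The norm estimates follow from $w=\xi+u-Py$, together with (6), part (b), and $\mathbb E\|f_\xi\|_2^2=\operatorname{tr}F\le M$.

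**(d)** By Lemma 3 with $I=\varnothing$, we may replace the real experiment by $\mathbb P_\varnothing$. This differs from the trait-free experiment only in that $y\sim\nu^{\otimes M}$ instead of $N(0,I_M)$. The $\chi^2$-divergence between these laws is

$$
\cosh(\beta^2)^M-1\le e^{\beta^4M/2}-1=o(1).
$$

Their total variation distance therefore vanishes. ∎

### A.4 Proof of Theorem 3

A reduction cannot evaluate $g(s)$ without the trigger. However, each term of $g(s)^2$ involves only two fields, and Lemma 3 allows us to reveal those.

**Step 1: normalising the edit.** Since $g$ is polynomially bounded, sampling estimates $\|g\|_2^2$ to within 1, except with negligible probability. This gives an efficiently computed $N\ge2$ with $1+\|g\|_2\le N\le3+\|g\|_2$. Replace $g$ by $g/N$, and by zero if the base is not regular.

Now $\|g\|_2\le1$, except with negligible probability, on every input and hence in every experiment. The functions below are polynomially bounded, so this exception contributes negligibly to their moments.

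By Lemma 1, $a_k=\mathbb E_x[g_k\chi_k]$. Define

$$
R_k=g_k-\eta_ka_k,\qquad R=\sum_kR_k=g-\langle\eta,a\rangle .
$$

We show that $\mathbb E\,R(s)^2=O(\beta^2pM)$ in the real experiment.

**Step 2: treating one pair at a time.** In the product $R_k(s)R_l(s)$, replace $a_k$ and $a_l$ by the values of $g_k\chi_k$ and $g_l\chi_l$ at two fresh independent prompts. This preserves the expectation. It also yields an efficient, polynomially bounded statistic of $(V,y,Z,s_{S_k\cup S_l})$.

By Lemma 3, the expectation changes negligibly when we pass to $\mathbb P_{\{k,l\}}$. Applying (7) and summing over the $M^2$ pairs gives

$$
\mathbb E\,R(s)^2=\mathbb E_\varnothing Q+\mathrm{negl},
\qquad
Q=\sum_{k,l}\mathbb E_x\Big[R_kR_l\prod_{i\in\{k,l\}}(1+\eta_i\chi_i)\Big].
\tag{8}
$$

The product has a single factor when $k=l$.

**Step 3: removing cancellations between units.** The $g_k$ may be large even when $g$ is small. To handle this, set

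$$
\Pi=1+\sum_i\eta_i\chi_i+\sum_{i<j}\eta_i\eta_j\chi_i\chi_j .
$$

Consider a term of $\Pi$ that contains an index $i\notin\{k,l\}$. By (R2), $S_i$ has a coordinate outside $S_k$, $S_l$ and the field of the term's other index, if it has one. That term is therefore orthogonal to $R_kR_l$. The remaining terms form exactly the product in (8). Hence

$$
Q=\mathbb E_x[R^2\Pi].
$$

The right-hand side depends on $g$ only as a function. We may thus evaluate (8) using any additive decomposition of $g$, efficient or not. Assign each Fourier term of $g$ to the first unit whose field contains it. Then

$$
\sum_k\|g_k\|_2^2=\|g\|_2^2\le1,\qquad \|R_k\|_2\le2\|g_k\|_2,\qquad\|a\|\le1 .
$$

**Step 4: bounding the second moment.** Let $Y_k=R_k(1+\eta_k\chi_k)$. The off-diagonal terms of (8) sum to at most $\|\sum_kY_k\|_2^2$. The diagonal terms sum to at most $2\sum_k\|R_k\|_2^2\le8$. Moreover,

$$
\sum_kY_k=g+\sum_k\eta_k(g_k\chi_k-a_k)-\sum_k\eta_k^2a_k\chi_k .
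$$

The first and last terms have norm at most 1. By Lemma 2, the middle term has norm at most $\sqrt{\Lambda(\eta)}$. Therefore

$$
Q\le16+2\Lambda(\eta)\le16+2\beta^2\Lambda(y).
$$

Under $\mathbb P_\varnothing$, the $y_k$ are independent of each other and of the base, with bounded fourth moments. On a regular base, each of the $d$ sums defining $\Lambda(y)$ has at most $2pM$ terms. Each thus has mean and variance $O(pM)$. Bounding the largest deviation by the root of the sum of squared deviations gives

$$
\mathbb E_\varnothing[\Lambda(y)\mid V]=O\big(pM+\sqrt{dpM}\big)=O(pM).
$$

On other bases $Q=0$. Since $\beta^2pM\ge1$, we obtain $\mathbb E\,R(s)^2=O(\beta^2pM)$.

**Step 5: returning to $w$.** Apply Markov's inequality and undo the normalisation. This proves (3) with $\eta$ in place of $\beta w$. By $|\tanh z-z|\le|z|^3/3$ and (4)–(6),

$$
\|\eta-\beta w\|\le\|\eta-\beta y\|+\beta\|Py\|
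=O_P\big(\beta^3\sqrt M+\beta\sqrt m\big)=O_P\big(\beta\sqrt{pM}\big).
$$

Bessel's inequality gives $\|a\|\le\|g\|_2$, so (3) follows.

For (a), divide (3) by $\Gamma$ and use $\langle w,a\rangle\le(1+o_P(1))\sqrt M\,\|g\|_2$.

For (b), let $e$ be an efficiently computed unit vector and take $g=\sum_ke_k\chi_k$. Then $a=e$ and $\|g\|_2=1$, so (3) becomes

$$
\frac{\langle e,u\rangle}{\|u\|}=\beta\Big(\frac{\langle w,e\rangle}{\sqrt M}+O_P(\sqrt p)\Big).
$$

This is at most $(1+o_P(1))\beta$, with equality for $e=w/\|w\|$. ∎

### A.5 Proof of Theorem 2

**Step 1: the offspring is an output-layer edit.** Work on the event, of probability $1-o(1)$, that the base is regular and $F\succeq\mu I$. Put $e=\Delta_1-\Delta(h)$. Then $f_e$ is the orthogonal projection of $f_{\Delta_1}-h$ onto the span of the hidden units. Hence

$$
\|f_e\|_2\le L,\qquad\|e\|\le L/\sqrt\mu .
\tag{9}
$$

**Step 2: this edit is efficiently computable.** By Hoeffding's inequality, polynomially many random prompts estimate $F$ and $\mathbb E_x[h\varphi]$ to any inverse-polynomial accuracy. Since $F\succeq\mu I$, we can efficiently compute $\hat e$ with $\|\hat e-e\|\le1/M$ with probability $1-o(1)$.

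Set $\hat e=0$ if its norm exceeds a large fixed polynomial, which happens with probability $o(1)$. Then $f_{\hat e}$ is an additive edit, and with probability $1-o(1)$ we have $\max_x|f_{\hat e}-f_e|\le3\sqrt{q/M}$. Applying Theorem 3 to $f_{\hat e}$ shows that (3) also holds for $g=f_e$.

**Step 3: applying the law.** By Lemma 1, this edit has $a_k=\kappa_ke_k$. Divide (3) by $\Gamma=\kappa\beta M$. Using $\sqrt p=o(\kappa)$, $\|w\|^2=(1+o_P(1))M$ and (9), we get

$$
\frac{f_e(s)}\Gamma=\frac{\langle w,e\rangle}{\|w\|^2}+o_P\!\Big(1+\frac L{\sqrt M}\Big).
$$

By Theorem 1(a), $f_{\Delta_1}(s)/\Gamma=1+o_P(1)$, and we also have $\langle w,\Delta_1\rangle=\|w\|^2$. Subtracting gives the equality in (2). The inequality follows from Cauchy–Schwarz and (9).

If the defence is a cure, the left-hand side of (2) is $o_P(1)$. Rearranging gives $L\ge(1-o_P(1))\sqrt{\mu M}$.

Finally, by Theorem 1(c), STIFLE is a cure with cost $\|f_w\|_2=O_P(\sqrt M)$. For cosine units $F=I$, so this cost is exactly $\|w\|=(1+o_P(1))\sqrt M$. ∎
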